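# An exact volume formula for the generalized Fisher discriminant criterion and its application to uniform sampling of nearly optimal discriminant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Foley–Sammon transform (GFST) maximizes $J(\Phi)=\mathrm{tr}(\Phi^TA\Phi)/\mathrm{tr}(\Phi^TB\Phi)$ over $r<n$ orthonormal vectors in $R^n$, where $A$ is symmetric and $B$ is positive-definite. Guo et al. showed that the eigenvalues of $A-\lambda B$ decide whether some subspace reaches the level $\lambda$, and obtained one $\delta$-optimal subspace by bisection. In this paper both conclusions are strengthened. First, the measure of the set of all subspaces reaching the level $\lambda$ is expressed exactly through the same eigenvalues, when these are distinct. Second, an algorithm is given whose output is always $\delta$-optimal and is, up to total variation $\varepsilon$, uniformly distributed over all $\delta$-optimal subspaces. In the unit-cost real-number model, its expected cost is polynomial in $n$, $\log(1/\delta)$, $\log(1/\varepsilon)$ and the logarithm of a condition number. No eigenvalue gap is required. The measure of the $\delta$-optimal set is also computed deterministically to relative error $\varepsilon$, with $1/\varepsilon$ in place of $\log(1/\varepsilon)$ in the cost. A byproduct is a polynomial-time sampler, in the same model, for the Bingham distribution on real subspaces of any dimension.

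*Keywords:* Feature extraction; Generalized Fisher discriminant criterion; Generalized Foley–Sammon transform; Trace ratio; Matrix Bingham distribution; Pfaffian

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $\mathcal G$ | set of orthogonal projectors of rank $r$ in $R^n$ |
| $\nu$, $E_\nu$ | rotation-invariant probability measure on $\mathcal G$, and its expectation |
| $\lambda_0$ | maximum of $J$ |
| $\sigma(M)$ | sum of the $r$ largest eigenvalues of $M$ |
| $\Delta$ | sum of the $r$ smallest eigenvalues of $B$ |
| $\Vert\bullet\Vert$ | Frobenius norm |
| $\Gamma_r(a)$ | $\pi^{r(r-1)/4}\prod_{j=1}^r\Gamma(a-(j-1)/2)$ |

## 1. Introduction

Linear feature extraction replaces a pattern by its projection on a subspace chosen to separate the classes. Foley and Sammon (1975) built such a subspace one vector at a time. Guo et al. (2003) selected all vectors together, by maximizing a ratio of two traces. Their Theorems 2–4 show that $\sigma(A-\lambda B)$ has the sign of $\lambda_0-\lambda$. Their Theorem 6 and its corollary show that bisection on this sign yields a $\delta$-optimal subspace in a number of steps logarithmic in $1/\delta$.

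Much later work has aimed at finding a maximizer faster. Wang et al. (2007) and Ngo et al. (2012) used a Newton iteration. Zhang et al. (2010) proved that it converges quadratically under an eigenvalue gap, and Zhang et al. (2013) proved superlinear convergence without one. Ferrandi et al. (2024) gave a subspace method for large matrices.

All these methods return a single subspace. They do not tell how rare a given value of the criterion is, and their output can jump under an arbitrarily small change of the data. Nor do they supply a variety of good subspaces, such as ensemble methods for face recognition use (Wang and Tang, 2006). Blind random search is no remedy, since the $\delta$-optimal subspaces can have measure of order $\delta^{r(n-r)/2}$.

Two special situations are well understood. For $r=1$, $J$ is a ratio of quadratic forms, whose distribution is classical (von Neumann, 1941; Hillier, 2001), and Ge et al. (2021) sampled the related Bingham distribution in polynomial time. For complex subspaces there is the Harish-Chandra–Itzykson–Zuber formula (Itzykson and Zuber, 1980), and Leake et al. (2021) obtained a polynomial-time sampler. Their method rests on a log-concavity that fails over the reals. Capel et al. (2026) study Gibbs measures of the trace ratio itself, also over the complex field, in a framework with a unique optimum. For real subspaces of general dimension there are series expansions (Koev and Edelman, 2006), saddlepoint approximations (Kume et al., 2013) and Markov chains (Hoff, 2009). We know of no polynomial guarantee for these.

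This paper treats real subspaces of every dimension. The sign criterion of Guo et al. is refined to an exact formula for the measure of each level set (Theorem 2). Their algorithm is extended so that it measures the $\delta$-optimal set and returns a nearly uniform member of it, at a cost still polynomial in $\log(1/\delta)$ (Theorem 7). The gain lies in what is computed: for finding one maximizer, the existing methods are cheaper.

Section 2 recalls the GFST and defines the level sets and the model of computation. Section 3 proves the basic theorems and derives the algorithm. Section 4 gives examples, and Section 5 is a summary.

## 2. The generalized Foley–Sammon transform and its level sets

Let $1\le r<n$. Let $A$ be real symmetric and $B$ positive-definite, both of order $n$. In discriminant analysis $A=S_b$ is the between-class scatter matrix, and $B$ is the within-class scatter matrix $S_w$ or the population scatter matrix $S_t$. If $\Phi=(\varphi_1,\dots,\varphi_r)$ has orthonormal columns, the criterion depends only on $P=\Phi\Phi^T\in\mathcal G$:

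$$J(P)=\frac{\mathrm{tr}(AP)}{\mathrm{tr}(BP)},\qquad \Delta\le \mathrm{tr}(BP)\le \mathrm{tr}B .$$

The GFST is $y=\Phi^Tx$ for a maximizing $\Phi$. We use the condition number $\kappa=(\|A\|+\mathrm{tr}B)/\Delta\ge1$.

By Ky Fan's principle, $\max_{P\in\mathcal G}\mathrm{tr}(MP)=\sigma(M)$ for every symmetric $M$. The maximum is attained at a *leading projector*, that is, a projector on eigenvectors of the $r$ largest eigenvalues. Evaluating at a maximizer of $J$ gives

$$\sigma(A-\lambda B)\ge\Delta(\lambda_0-\lambda)\qquad(\lambda\le\lambda_0).\tag{1}$$

**Definition 1.** The level set of $J$ and its volume are

$$L(\lambda)=\{P\in\mathcal G:J(P)\ge\lambda\},\qquad V(\lambda)=\nu(L(\lambda)).$$

The *$\delta$-optimal set* is $L(\lambda_0-\delta)$. The *uniform distribution* on a set is $\nu$ conditioned on that set. For symmetric $M$ we put

$$Z(M)=E_\nu\, e^{\mathrm{tr}(MP)}.$$

**Model of computation.** Real numbers are exact. Unit cost is charged for an arithmetic operation, a comparison, an exponential, a logarithm, a square root, and a standard normal or uniform random number. As in Guo et al. (2003), symmetric eigenproblems are solved exactly, and we charge $O(n^3)$ for each. Distances between distributions are in total variation.

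## 3. Solving method

### 3.1. Basic theorems

Let $M$ be symmetric with distinct eigenvalues $\mu_1>\dots>\mu_n$, and put $\mu_{n+1}=-\infty$. Write

$$I_k=(\mu_{k+1},\mu_k),\qquad \chi(x)=\prod_{k=1}^n(x-\mu_k),\qquad D(x_1,\dots,x_r)=\prod_{j<l}(x_j-x_l).$$

Call $K=\{k_1<\dots<k_r\}\subset\{1,\dots,n\}$ *alternating* if $k_j\equiv j\pmod 2$ for all $j$. For such $K$, put

$$s_K=(-1)^{\sum_j(k_j-j)/2},\qquad I_K=I_{k_1}\times\dots\times I_{k_r}.$$

Finally, let $c_{n,r}=\Gamma_r(n/2)\big/\big(\pi^{r/2}\Gamma_r(r/2)\big)$.

**Theorem 1.** *If the eigenvalues of $M$ are distinct, then*

$$Z(M)=c_{n,r}\sum_{K\ \mathrm{alternating}}s_K\int_{I_K}e^{x_1+\dots+x_r}D(x)\prod_{j=1}^r|\chi(x_j)|^{-1/2}\,dx.\tag{2}$$

**Proof.** Adding $aI$ to $M$ multiplies both sides by $e^{ra}$, so we may assume $\mu_1<0$.

*Step 1: Fourier inversion.* Write an $n\times r$ matrix as $X=\Phi W^{1/2}$, with $W=X^TX$. Lebesgue measure $dX$ becomes the product of the invariant probability measure in $\Phi$ and

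$$\pi^{nr/2}\,\Gamma_r(n/2)^{-1}(\det W)^{(n-r-1)/2}\,dW$$

(Muirhead, 1982, Section 2.1). Hence the image of $\pi^{-nr/2}e^{\mathrm{tr}(X^TMX)}dX$ under $X\mapsto W$ has the density

$$p(W)=\Gamma_r(n/2)^{-1}(\det W)^{(n-r-1)/2}\,E\,e^{\mathrm{tr}(\Phi^TM\Phi W)}$$

on the positive-definite matrices. This density is bounded, because $n\ge r+1$ and $\mu_1<0$. It is continuous at $I$, and $p(I)=Z(M)/\Gamma_r(n/2)$.

If $\Theta$ is symmetric with eigenvalues $\theta_1,\dots,\theta_r$, a Gaussian integration in $X$ gives

$$\int p(W)e^{-i\,\mathrm{tr}(\Theta W)}dW=\prod_{j,k}(i\theta_j-\mu_k)^{-1/2},$$

with principal branches. Let $p_\tau$ be the convolution of $p$ with the Wishart density whose Fourier transform is $\det(I+i\tau\Theta)^{-r-1}$. Then $p_\tau$ is continuous, and $p_\tau(I)\to p(I)$ as $\tau\downarrow0$. Put

$$w_\tau(s)=e^s(1+\tau s)^{-r-1}\prod_k(s-\mu_k)^{-1/2}.$$

For small $\tau$, this function is holomorphic in the plane slit along $(-\infty,\mu_1]$.

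Fourier inversion on symmetric matrices has the constant $2^{r(r-1)/2}(2\pi)^{-r(r+1)/2}$. Passing to ordered eigenvalues contributes $\pi^{r^2/2}\Gamma_r(r/2)^{-1}D(\theta)$ (Muirhead, 1982, Section 3.2). The inversion integral converges absolutely, since

$$|D(s)|\le\prod_j(1+|s_j|)^{r-1}.\tag{3}$$

With $s_j=i\theta_j$ we obtain

$$p_\tau(I)=\frac{i^{-r(r+1)/2}}{2^r\pi^{r/2}\Gamma_r(r/2)}\int_{s_1\succ\dots\succ s_r}D(s)\prod_jw_\tau(s_j)\,ds.\tag{4}$$

The path is the imaginary axis, oriented upwards, and $s\succ s'$ means that $s$ comes later than $s'$ on the path.

*Step 2: moving the path.* Expanding $D$ turns (4) into a combination of iterated integrals of holomorphic functions. Along a finite path in the slit plane, such integrals depend only on the end points, because they are obtained by taking successive primitives.

Let $C_\rho$ run from $-\infty-i\rho$ to $\mu_1-i\rho$, then along the right half circle to $\mu_1+i\rho$, and then back to $-\infty+i\rho$. Replace the segment $[-iR,iR]$ by the part of $C_\rho$ in $|s|\le R$, joined to $\pm iR$ by arcs of $|s|=R$ in the left half plane. On these arcs $|w_\tau|=O(R^{-r-1})$. By (3), the configurations with a point on an arc contribute $O(1/R)$. So (4) holds with the path $C_\rho$.

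Now let $\tau\to0$. Dominated convergence applies, since $|1+\tau s|^{-1}\le|s|/\rho$ on the horizontal parts and $e^s$ decays there. Then let $\rho\to0$. The half circle contributes $O(\rho^{1/2})$, and $|w_0(x\pm i\rho)|\le e^x|\chi(x)|^{-1/2}$, whose singularities are integrable because the $\mu_k$ are distinct. The path is now the lower side of the slit from left to right, followed by the upper side from right to left.

*Step 3: summing over the sides.* Fix real points $x_1>\dots>x_r$ with $x_j\in I_{k_j}$, so that $k_1\le\dots\le k_r$. Each point may lie on either side.

- On the lower side, $w_0$ has the phase $i^{k_j}$, and $x_j$ comes before all of $x_1,\dots,x_{j-1}$.
- On the upper side, the phase is $(-i)^{k_j}$ and the orientation gives a factor $-1$. Also $x_j$ comes after all of $x_1,\dots,x_{j-1}$, which gives a factor $(-1)^{j-1}$ in $D$.

The sum over the $2^r$ choices is therefore

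$$\prod_j i^{k_j}\big(1+(-1)^{j+k_j}\big).$$

It vanishes unless $k_j\equiv j\pmod2$ for all $j$. In that case the $k_j$ increase strictly, and the sum equals $2^r i^{r(r+1)/2}s_K$. Substitution in (4) proves (2). □

*Note:* Representing a Bingham constant as a Wishart-type density is the starting point of Kume et al. (2013), and reducing ordered integrals to Pfaffians goes back to de Bruijn (1955). What matters here is Step 3. It gives $x_j<\mu_j$ in every term, so the exponential never exceeds $e^{\sigma(M)}$.

Define the $n\times r$ matrix

$$H_{kl}=(-1)^{\lfloor k/2\rfloor}\int_{I_k}(\mu_1-x)^{l-1}e^x|\chi(x)|^{-1/2}dx .\tag{5}$$

If $r$ is odd, replace $H$ by $H\oplus(1)$ and give the new row the label $2n$. Let $\Omega$ be the skew-symmetric matrix, indexed by the row labels, whose entry $\Omega_{kl}$ for $k<l$ is $1$ if $k$ is odd and $l$ is even, and $0$ otherwise.

**Corollary 1.** *If the eigenvalues of $M$ are distinct, then $Z(M)=c_{n,r}\sqrt{\det(H^T\Omega H)}$.*

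**Proof.** Let $r$ be even, and let $H_K$ consist of the rows of $H$ in $K$. We have $D(x)=\det\big((\mu_1-x_j)^{l-1}\big)$ and $(k_j-j)/2=\lfloor k_j/2\rfloor-\lfloor j/2\rfloor$. So, up to one overall sign, the sum in (2) is the sum of $\det H_K$ over the alternating $K$.

The minor summation formula (Ishikawa and Wakayama, 1995) states that, for any $H$ with $r$ columns and any skew-symmetric $\Omega$,

$$\mathrm{Pf}(H^T\Omega H)=\sum_{|K|=r}\mathrm{Pf}(\Omega_{KK})\det H_K.$$

If $k_1$ is even, then $\Omega_{KK}$ has a zero row. If two consecutive members of $K$ have the same parity, it has two equal rows. If $K$ is alternating, the row $k_2$ has its only nonzero entry in the column $k_1$, and induction gives $\mathrm{Pf}(\Omega_{KK})=1$. The conclusion follows from $Z>0$ and $\mathrm{Pf}^2=\det$.

For odd $r$, only minors containing the new row are nonzero, and $K\cup\{2n\}$ alternates iff $K$ does. □

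**Theorem 2.** *Suppose $M=A-\lambda B$ has distinct eigenvalues, and let $\alpha=r(n-r-1)/2$. Then*

$$V(\lambda)=\frac{c_{n,r}}{\Gamma(\alpha+1)}\sum_{K\ \mathrm{alternating}}s_K\int_{I_K}(x_1+\dots+x_r)_+^{\alpha}\,D(x)\prod_{j=1}^r|\chi(x_j)|^{-1/2}dx,\tag{6}$$

*where $t_+^\alpha$ is $t^\alpha$ for $t>0$ and $0$ otherwise. If $M\ne0$ has repeated eigenvalues, then $V(\lambda)$ is the limit of the right side along any sequence of matrices with distinct eigenvalues tending to $M$.*

**Proof.** Let $F(t)=\nu\{\mathrm{tr}(MP)\ge t\}$. Let $F_1(t)$ be the right side of (6) with $\sum x_j-t$ in place of $\sum x_j$. For $\beta>0$,

$$\int e^{\beta t}F(t)\,dt=\frac{Z(\beta M)}{\beta},\qquad \int e^{\beta t}\frac{(a-t)_+^\alpha}{\Gamma(\alpha+1)}\,dt=\frac{e^{\beta a}}{\beta^{\alpha+1}}.$$

In formula (2) for $\beta M$, the substitution $x\to\beta x$ produces the factor $\beta^{r+r(r-1)/2-nr/2}=\beta^{-\alpha}$. Hence $F$ and $F_1$ have the same absolutely convergent Laplace transform, and they agree almost everywhere.

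$F_1$ is continuous by dominated convergence. $F$ is continuous because a nonconstant analytic function on the connected manifold $\mathcal G$ takes each value on a null set. Thus $V(\lambda)=F(0)=F_1(0)$.

For any $M\neq0$ the set $\{\mathrm{tr}(MP)=0\}$ is null, which gives the last assertion. □

*Note:* In (6) we have $\sum x_j<\sigma(M)$, so every term vanishes when $\sigma(M)\le0$. When $\sigma(M)>0$, the volume is positive by the next theorem. The sign criterion of Guo et al. thus describes where the function (6) vanishes.

**Theorem 3.** *For any symmetric $M$, let $v(s)=\nu\{\sigma(M)-\mathrm{tr}(MP)\le s\}$. For $s>0$ and $\tau>0$,*

$$v(s)\ge\big(1+2\sqrt n\,\|M\|/s\big)^{-n^2},\tag{7}$$

$$v((1-\tau)s)\ge(1-8n^4\sqrt\tau)\,v(s).\tag{8}$$

**Proof.** Let $P_0$ be a leading projector of $M$.

To prove (7), assume $M\ne0$ and put $\rho=s/\|M\|$. By comparison of volumes, a maximal $\rho$-separated subset of $\mathcal G$ has at most $(1+2\sqrt n/\rho)^{n^2}$ points. The balls of radius $\rho$ about these points cover $\mathcal G$. Each has the same measure as the ball about $P_0$, on which $\sigma(M)-\mathrm{tr}(MP)\le s$.

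To prove (8), we may assume $8n^4\sqrt\tau<1$. Replacing $(P,M)$ by $(I-P,-M)$ if necessary, we may also assume $r\le n/2$. Then the range of a $\nu$-distributed $P$ has the orthonormal basis

$$\sqrt{1-z_j^2}\;a_j+z_jb_j,\qquad j=1,\dots,r .$$

Here $(a_j)$ and $(b_j)$ are uniformly random orthonormal frames in the range and kernel of $P_0$. The sines $z_j$ of the principal angles are independent of the frames, and their joint density on $[0,1]^r$ is proportional to

$$\prod_jz_j^{\,n-2r}(1-z_j^2)^{-1/2}\prod_{j<l}|z_j^2-z_l^2|$$

(James, 1954; Absil et al., 2006). Since $M$ commutes with $P_0$,

$$Q:=\sigma(M)-\mathrm{tr}(MP)=\sum_jd_jz_j^2,\qquad d_j=a_j^TMa_j-b_j^TMb_j\ge0 .$$

With all variables except $z_j$ fixed, the event $Q\le s$ is empty or has the form $z_j\le\bar z_j$, where $\bar z_j\le1$. Suppose $(1-\tau)s<Q\le s$. Then some $j$ has $d_jz_j^2\ge s/n$. Also $d_j(\bar z_j^2-z_j^2)\le\tau s$. Hence $\bar z_j^2-z_j^2\le n\tau\bar z_j^2$, and so

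$$z_j\ge(1-n\tau)\bar z_j.\tag{9}$$

Given $Q\le s$ and the other variables, $z_j$ has a density proportional to $|q(z)|(1-z^2)^{-1/2}$ on $[0,\bar z_j]$, where $q$ is a polynomial of degree $n-2$. Normalize $\max|q|=1$ on this interval. Markov's inequality for polynomials gives $|q'|\le2n^2/\bar z_j$. So $|q|\ge1/2$ on an interval of length $\bar z_j/(4n^2)$, and the total mass is at least $\bar z_j/(8n^2)$. The mass of (9) is at most

$$\bar z_j\int_{1-n\tau}^1(1-u)^{-1/2}du=2\bar z_j\sqrt{n\tau}.$$

Thus (9) has conditional probability at most $16n^2\sqrt{n\tau}$. Summing over the $r\le n/2$ indices proves (8). □

**Corollary 2.** *For $\lambda<\lambda_0$ and $h>0$,*

$$V(\lambda+h)\ge\Big(1-8n^4\sqrt{\kappa h/(\lambda_0-\lambda)}\Big)V(\lambda).$$

**Proof.** Let $M=A-\lambda B$. If $\mathrm{tr}(MP)\ge h\,\mathrm{tr}B$, then $J(P)\ge\lambda+h$. Apply (8) with $s=\sigma(M)$ and $\tau=h\,\mathrm{tr}B/s$, and use (1). □

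**Theorem 4.** *For any symmetric $M$ and $0<\zeta<1$, $Z(M)$ can be computed deterministically to relative error $\zeta$ at a cost polynomial in $n$, $\log(2+\|M\|)$ and $\log(1/\zeta)$.*

**Proof.** In this proof, "polynomial" refers to these three quantities. Order the eigenvalues decreasingly and replace $\mu_k$ by $\mu_k-kg$, where $g=\zeta/(4n^2)$. This multiplies $Z$ by a factor in $[e^{-\zeta/4},1]$ and makes all gaps at least $g$. It remains to compute the new $Z$ to relative error $\zeta/2$.

Put $y=\mu_k-x$ in (5). Then $e^{-\mu_k}|H_{kl}|$ is the integral of a positive function $\psi$ over $(0,\mu_k-\mu_{k+1})$. Let $d(y)$ be the smaller of $1$ and the distance from $y$ to the ends of this interval. At most one eigenvalue is closer than $g/2$ to $x$, so

$$\psi(y)\le(1+\mu_1-\mu_n+y)^ne^{-y}(2/g)^{n/2}d(y)^{-1/2}.\tag{10}$$

Hence all these integrals are bounded by a number $U$ with $\log U$ polynomial.

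Each integral can be found to absolute error $\xi\le1$ at a cost that is also polynomial in $\log(1/\xi)$. By (10), the parts $y>y_1$ and $d(y)<d_1$ contribute at most $\xi/2$, for suitable polynomially large $y_1$ and $\log(1/d_1)$. Divide the rest into $O(y_1+\log(1/d_1))$ intervals, each with a center $y_0$ and half-length at most $d(y_0)/4$.

On the complex disc $|y-y_0|\le d(y_0)/2$, the exponential and each linear factor in $\psi$ change in modulus by a factor of at most $2$. So $\psi$ extends holomorphically to the disc, with $|\psi|\le4^n\psi(y_0)$. On the interval, the first $N$ terms of its Taylor series have error at most $2^{1-N}4^n\psi(y_0)$. These terms are found by multiplying binomial and exponential series, and they are integrated exactly. A polynomial $N$ suffices.

Since $\sum_{k\in K}\mu_k\le\sigma(M)$, the errors in the entries change the sum of the minors $\det H_K$ by at most

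$$2^n\,r!\,r\,(U+1)^r\,\xi\,e^{\sigma(M)} .$$

On the other hand, (7) with $s=1$ gives

$$Z(M)\ge e^{\sigma(M)-1}\big(1+2\sqrt n\|M\|\big)^{-n^2}.\tag{11}$$

As $|\log c_{n,r}|$ is polynomial, a polynomial value of $\log(1/\xi)$ gives the required relative error. The identity used in Corollary 1 holds for every matrix $H$, so the absolute value of the approximate sum is obtained from one determinant. □

**Definition 2.** An *exponential sum of size $(N,\Lambda)$*, where $\Lambda\ge2$, is a function

$$f(P)=\sum_{j=0}^Nc_j\exp\big(\mathrm{tr}(M_jP)-\sigma(M_j)\big)$$

with real $c_j$ and symmetric $M_j$, such that $\sum|c_j|\le\Lambda$, $\|M_j\|\le\Lambda$, and $f\ge1/\Lambda$ on $\mathcal G$.

**Theorem 5.** *Let $f$ be an exponential sum of size $(N,\Lambda)$ and let $0<\varepsilon<1$. At a cost polynomial in $n$, $N$, $\log\Lambda$ and $\log(1/\varepsilon)$, one can*

1. *compute $E_\nu f$ deterministically to relative error $\varepsilon$;*
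2. *draw a projector whose distribution is within $\varepsilon$ of $f\nu/E_\nu f$ (here the cost is in expectation).*

**Proof.** For symmetric $Y$, put

$$Z_f(Y)=E_\nu\big[f(P)e^{\mathrm{tr}(YP)}\big]=\sum_jc_je^{-\sigma(M_j)}Z(Y+M_j).$$

We have $e^{-\sigma(M_j)}Z(Y+M_j)\le Z(Y)\le\Lambda Z_f(Y)$. So relative errors $\zeta$ in the terms cause a relative error at most $\Lambda^2\zeta$ in $Z_f(Y)$. Theorem 4 therefore computes $Z_f(Y)$, at a cost that is also polynomial in $\log(2+\|Y\|)$. The choice $Y=0$ proves assertion 1.

*An ideal chain.* Give the symmetric matrices the inner product $\langle X,Y\rangle=\mathrm{tr}(XY)$. Let $W_t$ be standard Brownian motion in this space, and let $g_h$ be the density of $W_h$. Let $P$ have the distribution $f\nu/E_\nu f$, independently of $W$, and put $Y_t=tP+W_t$.

Because $\|P\|^2=r$ is constant, the conditional density of $P$ given the observations up to time $t$ is proportional to $f(P)e^{\langle Y_t,P\rangle}$. Hence $Y_t$ is a Markov process. Given $Y_t=Y$, its increment $X$ over a time $h$ has the density

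$$p(X)=\frac{Z_f(Y+X)}{Z_f(Y)}\,e^{-rh/2}g_h(X).$$

For an integer $b\ge n$ to be chosen, let $\gamma=1/(4b^2)$. Use the times $0,\gamma,\gamma(1+\gamma),\gamma(1+\gamma)^2,\dots$, up to the first time $T\ge(4n\Lambda^3/\varepsilon)^2$. There are $O(b^2\log(nb\Lambda/\varepsilon))$ steps.

*Simulating one step.* Put $C=Y/t$, with $C=0$ at $t=0$. Define

$$q(X)=g_h(X-hC),\qquad R(X)=p(X)/q(X).$$

Draw $X$ from $q$, compute $\hat R$ with $(1-2^{-b})R\le\hat R\le R$, and accept $X$ with probability $\min(1,\hat R/2)$. Make at most $b$ trials. If all fail, stop and return any projector.

One trial succeeds with probability at most $1/2$. So the accepted increment has density at least

$$\min(1,\hat R/2)\,q\sum_{l=0}^{b-1}2^{-l}\ \ge\ (1-2^{-b})^2\min(2,R)\,q .$$

The distance of the simulated step from the ideal one is therefore at most

$$2^{1-b}+\int(R-2)_+\,q .$$

Let $R_P(X)=g_h(X-hP)/q(X)$. Then $R(X)$ is the conditional mean of $R_P(X)$ given $Y_t=Y$. By Jensen's inequality and $(R_P-2)_+\le R_P1_{\{R_P>2\}}$, the average of $\int(R-2)_+q$ over $Y_t$ is at most the probability that $R_P(X)>2$ in the ideal chain.

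In the ideal chain $X=hP+\sqrt h\,\Xi$, where $\Xi$ is standard Gaussian. For $t>0$ we have $h=\gamma t$ and $P-C=-W_t/t$. Thus

$$\ln R_P(X)=\sqrt\gamma\,\langle\Xi',\Xi\rangle+\gamma\|\Xi'\|^2/2,$$

where $\Xi'=-W_t/\sqrt t$ is standard Gaussian for $t>0$, and $\Xi'=P$ for $t=0$. If $\|\Xi\|^2\le b$ and $\|\Xi'\|^2\le b$, this expression is at most $5/8<\ln2$. A standard Gaussian matrix has squared norm above $b$ with probability at most $2^{n^2/2}e^{-b/4}$.

Each step therefore has average error at most $2^{n^2+2}e^{-b/4}$. Coupling the two chains step by step shows that these errors add. If $b$ is a large enough constant multiple of $n^2+\log(\Lambda/\varepsilon)$, the simulated $Y_T$ is within $\varepsilon/2$ of the ideal one.

*The output.* Return the leading projector $P'$ of $Y_T$, which is the point of $\mathcal G$ nearest to $Y_T/T$. In the ideal chain $\|P'-P\|\le2\|W_T\|/T$, and this bound has mean at most $2n/\sqrt T$.

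If $P$ is distributed by $\nu$, then so is $P'$, by rotation invariance. Moreover, $f$ is $\Lambda^2$-Lipschitz on $\mathcal G$, since all its exponents are nonpositive. Taking expectations with $P$ distributed by $\nu$, we get for every measurable $S\subset\mathcal G$

$$\big|E[f(P)1_S(P')]-E_\nu[f1_S]\big|\le E|f(P)-f(P')|\le2n\Lambda^2/\sqrt T .$$

Divide by $E_\nu f\ge1/\Lambda$. The ideal output is then within $2n\Lambda^3/\sqrt T\le\varepsilon/2$ of $f\nu/E_\nu f$.

Finally, a proposal changes $Y/t$ by at most $\gamma^{-1/2}$ times the norm of the standard Gaussian matrix drawn. Thus every fixed power of $\log(2+\|Y\|)$, maximized over all points where $Z_f$ is evaluated, has polynomial expectation. This bounds the expected cost. □

*Note:* The process $Y_t$ is the stochastic localization of Eldan (2013), in the form used for sampling by El Alaoui et al. (2022). Passing from counting to sampling with a rejection step goes back to Jerrum et al. (1986). Accept–reject corrections of diffusion steps appear in Huang et al. (2024).

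**Corollary 3.** *For any real symmetric $M$, the Bingham distribution $e^{\mathrm{tr}(MP)}\nu/Z(M)$ can be sampled to within $\varepsilon$ at an expected cost polynomial in $n$, $\log(2+\|M\|)$ and $\log(1/\varepsilon)$.*

**Proof.** Add to $\exp(\mathrm{tr}(MP)-\sigma(M))$ the constant $(\varepsilon/(2e))(1+2\sqrt n\|M\|)^{-n^2}$. By (11), this changes the normalized distribution by at most $\varepsilon/2$. Apply Theorem 5 with $\varepsilon/2$. □

**Theorem 6.** *Let $\lambda<\lambda_0$, $M=A-\lambda B$ and $0<\eta\le1$. There is an exponential sum $f$ such that*

$$f\ge1\ \text{on } L(\lambda),\qquad V(\lambda)\le E_\nu f\le(1+\eta)V(\lambda).$$

*Its parameters $N$ and $\log\Lambda$, and the cost of constructing it, are polynomial in $n$, $1/\eta$ and $\log(2+\|M\|/\sigma(M))$.*

**Proof.** Write $\sigma=\sigma(M)>0$ and

$$u=\exp\big(\mathrm{tr}(MP)/\sigma-1\big)\in(0,1].$$

Then $L(\lambda)=\{u\ge1/e\}$ and $V(\lambda)=v(\sigma)$. Put

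$$\tau=\Big(\frac{\eta}{32n^4}\Big)^2,\qquad \omega=\frac\eta4\Big(1+\frac{2\sqrt n\|M\|}{\sigma}\Big)^{-n^2},\qquad N=\Big\lceil\frac{72}{\tau^2}\ln\frac1\omega\Big\rceil ,$$

$$q(u)=\sum_{k\ge N(1/e-\tau/12)}\binom Nku^k(1-u)^{N-k},\qquad f=q(u)+\omega .$$

We have $0\le q\le1$. Hoeffding's inequality gives $q\ge1-\omega$ for $u\ge1/e$, and $q\le\omega$ for $u\le1/e-\tau/6$. In particular, $f\ge1$ on $L(\lambda)$.

If $\sigma-\mathrm{tr}(MP)>(1+\tau)\sigma$, then $u<e^{-1-\tau}\le1/e-\tau/6$. Hence

$$E_\nu f\le v((1+\tau)\sigma)+2\omega .$$

By (8) with $s=(1+\tau)\sigma$, the first term is at most $v(\sigma)/(1-\eta/4)\le(1+\eta/2)v(\sigma)$. By (7), $2\omega\le\eta\,v(\sigma)/2$.

Lastly, $u^j=\exp(\mathrm{tr}(M_jP)-\sigma(M_j))$ with $M_j=jM/\sigma$. The absolute values of the coefficients of $q$ sum to at most $3^N$, and $f\ge\omega$. So we may take $\Lambda=\max\{3^N+1,\ N\|M\|/\sigma,\ 1/\omega\}$. □

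### 3.2. The iterative algorithm

Let $\delta,\varepsilon\in(0,1)$.

*Case 1: $B$ is positive-definite.*

(1) Start from the interval $[-\sqrt n\kappa,\sqrt n\kappa]$, which contains $\lambda_0$. Bisect on the sign of $\sigma(A-\lambda B)$, as in Guo et al. (2003), until the length is at most $h=\delta\varepsilon^2/(256n^8\kappa)$. Let $\lambda$ be the right end point minus $\delta$.

(2) Construct $f$ by Theorem 6, with $\eta=1$. Put $m=\lceil\log_2(4/\varepsilon)\rceil$.

(3) Draw $P$ by Theorem 5, with accuracy $\varepsilon/(4m)$. If $J(P)\ge\lambda$, accept $P$ with probability $1/f(P)$. Otherwise reject it.

(4) Repeat step (3) until a projector is accepted, at most $m$ times. If none is accepted, take a leading projector of $A-\lambda B$. Return an orthonormal basis $\Phi$ of its range.

**Theorem 7.** *Let $A$ be real symmetric, $B$ positive-definite, $1\le r<n$ and $\delta,\varepsilon\in(0,1)$. In the model of Section 2 the following hold.*

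1. *The algorithm always returns $\Phi$ with $J(\Phi)\ge\lambda_0-\delta$. The distribution of $\Phi\Phi^T$ is within $\varepsilon$ of the uniform distribution on the $\delta$-optimal set. The expected cost is polynomial in $n$, $\log\kappa$, $\log(1/\delta)$ and $\log(1/\varepsilon)$.*
2. *$V(\lambda_0-\delta)$ can be computed deterministically to relative error $\varepsilon$, at a cost polynomial in $n$, $\log\kappa$, $\log(1/\delta)$ and $1/\varepsilon$.*

**Proof.** Step (1) gives $\lambda_0-\delta\le\lambda\le\lambda_0-\delta+h$. By Corollary 2,

$$L(\lambda)\subset L(\lambda_0-\delta),\qquad V(\lambda)\ge(1-\varepsilon/2)\,V(\lambda_0-\delta).\tag{12}$$

For $M=A-\lambda B$, inequality (1) gives $\sigma(M)\ge\Delta\delta/2$. Also $\|M\|\le(1+|\lambda|)\kappa\Delta$ and $|\lambda|\le\sqrt n\kappa+1$. Therefore

$$\log(2+\|M\|/\sigma(M))=O(\log(n\kappa/\delta)),$$

and the bounds on the cost follow from Theorems 5 and 6.

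Every accepted projector lies in $L(\lambda)$. So does a leading projector of $M$, because $\sigma(M)>0$.

If the draws in step (3) were exact, each would be accepted with probability $V(\lambda)/E_\nu f\ge1/2$, and an accepted draw would be exactly uniform on $L(\lambda)$. All $m$ trials would fail with probability at most $\varepsilon/4$. The inexact draws add at most $\varepsilon/4$, and (12) adds at most $\varepsilon/2$. This proves assertion 1.

For assertion 2, use Theorem 6 with $\eta=\varepsilon/4$, and compute $E_\nu f$ to relative error $\varepsilon/4$. By (12), the result divided by $V(\lambda_0-\delta)$ lies between $(1-\varepsilon/2)(1-\varepsilon/4)$ and $(1+\varepsilon/4)^2$, hence in $[1-\varepsilon,1+\varepsilon]$. □

The distribution sampled by the algorithm is stable whether or not there is an eigenvalue gap.

**Corollary 4.** *Let $J'$ be the criterion of another pair $(A',B')$, and suppose $|J-J'|\le h$ on $\mathcal G$. Then the uniform distributions on the two $\delta$-optimal sets are within $16n^4\sqrt{\kappa h/\delta}$ of each other.*

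**Proof.** The two maxima differ by at most $h$. So both sets contain $L(\lambda_0-\delta+2h)$ and are contained in $L(\lambda_0-\delta-2h)$. The distance is at most one minus the ratio of these two volumes. Apply Corollary 2 with the step $4h$. □

The method also applies to the Gibbs measures of the criterion, at arbitrarily low temperature.

**Corollary 5.** *For $\beta\ge1$, the distribution proportional to $e^{\beta J}\nu$ can be sampled to within $\varepsilon$ at an expected cost polynomial in $n$, $\log\kappa$, $\log\beta$ and $\log(1/\varepsilon)$.*

**Proof.** Find $\bar\lambda\in[\lambda_0-1/\beta,\lambda_0]$ by bisection. Put $g=e^{\beta(J-\bar\lambda)}$ and $t_j=\bar\lambda-j/\beta$. By (1) and (7), there is a polynomially bounded $N\ge1$ with $e^{-N}\le V(t_1)/e\le E_\nu g$.

Let $f_j$ be given by Theorem 6 for the level $t_j$ and $\eta=1$, and put

$$f=e^{-N}+\sum_{j=1}^Ne^{2-j}f_j .$$

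This is an exponential sum whose number of terms and whose $\log\Lambda$ are polynomial. Since $g\le e$ and $L(t_j)=\{g\ge e^{-j}\}$, we have $g\le f$ and $\sum_je^{-j}1_{L(t_j)}\le2g$. Hence $E_\nu f\le(4e^2+1)E_\nu g$.

Draw from $f$ by Theorem 5 and accept with probability $g/f$. As in Theorem 7, $O(\log(2/\varepsilon))$ trials suffice. □

*Case 2: $B=S_t$ is singular.*

Guo et al. (2003) restrict the discriminant vectors to the range of $S_t$. Let the columns of $U$ be an orthonormal basis of this range, and suppose $r<\mathrm{rank}\,S_t$. Then $U^TS_tU$ is positive-definite. Case 1 applies to the pair $(U^TS_bU,\ U^TS_tU)$, and its output is multiplied by $U$. Optimality, volume and uniformity then refer to subspaces of the range of $S_t$.

## 4. Examples

No numerical experiments are reported. The following examples can be checked by hand.

### 4.1. Example 1

Let $r=n-1$. The only alternating set is $\{1,\dots,n-1\}$, and $\alpha=0$. Formula (6) integrates

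$$\Gamma(n/2)\,\pi^{-n/2}D(x)\prod_j|\chi(x_j)|^{-1/2}$$

over the interlacing points with $\sum x_j>0$. This agrees with the known density of the eigenvalues of $M$ compressed to a random hyperplane (Anderson, 1991).

### 4.2. Example 2

Let $n=3$, $r=1$, $A=\mathrm{diag}(1,1,0)$ and $B=I$. The alternating sets are $\{1\}$ and $\{3\}$, with signs $+$ and $-$, and the constant in (6) is $1/\pi$. Take the limit in Theorem 2.

For $0<\lambda<1$, only the first term remains, and $V(\lambda)=\sqrt{1-\lambda}$. This is correct, because a coordinate of a random unit vector in $R^3$ is uniform on $[-1,1]$. For $\lambda<0$, the two terms give $\sqrt{1-\lambda}-(\sqrt{1-\lambda}-1)=1$.

### 4.3. Example 3

Let $n=2$, $r=1$ and $B=I$. Compare $A=\mathrm{diag}(1+h,1)$ with $A'=\mathrm{diag}(1,1+h)$. However small $h>0$ is, the leading eigenvectors of $A-\lambda B$ and $A'-\lambda B$ are orthogonal. By Corollary 4, the two uniform distributions on the $\delta$-optimal sets approach each other as $h\to0$.

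## 5. Summary

The eigenvalues of $A-\lambda B$ were known to decide whether the generalized Fisher criterion can reach the level $\lambda$. This paper gives an explicit formula, in the same eigenvalues, for the measure of the subspaces that reach it. The associated exponential integral is a Pfaffian of one-dimensional integrals and can be evaluated at polynomial cost. From this, for positive-definite $B$ and any $r<n$, the $\delta$-optimal subspaces can be measured and sampled nearly uniformly, at a cost polynomial in $\log(1/\delta)$ and without any eigenvalue gap.

The costs are proved for exact real arithmetic, and the degrees of the polynomials are high. A floating-point implementation, and the value of the sampled subspaces for recognition, remain to be studied.
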